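\documentclass[onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Ex}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}
\title{Local Optima and Stable Fixed Points of Vector Approximate Message Passing without Replica Symmetry}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
State evolution predicts that the fixed point of vector approximate message passing (VAMP) becomes unstable at the de Almeida--Thouless (AT) line. We ask whether the estimator that VAMP is meant to compute remains a fixed point beyond this line, and whether it is an unstable one. We answer this for maximum a posteriori (MAP) estimation with smooth losses and piecewise smooth penalties that are quadratic up to terms of linear growth. Neither has to be convex. For every measurement matrix, we show that the $2\times2$ AT matrix is exactly a diagonal block of the Jacobian at any nondegenerate fixed point. For rotationally invariant matrices without spectral outliers, with high probability and for all data at once, every MAP estimator with an entry away from the breakpoints of the penalty is an exact fixed point satisfying the AT stability condition, after the model is pinned at the estimator. The pinning is arbitrarily weak except at a bounded number of coordinates. For smooth models we prove a converse. Up to weak pinning and $o(N)$ exceptional directions, the fixed points with bounded parameters are precisely the stationary points that no move of bounded Euclidean length improves. We assume neither replica symmetry nor Gaussian messages.
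\end{abstract}

\section{Introduction}
Vector approximate message passing (VAMP) \cite{RSF,SRF} computes estimators for generalized linear models. Takahashi and Kabashima \cite{TK} studied it when the postulated model differs from the one that generated the data. Assuming Gaussian messages, they derived state evolution (SE) equations and linearized the algorithm about a fixed point with the SE statistics. Each iteration multiplies the variances of a small random perturbation by a $2\times2$ matrix $\Gamma$. They identified the point where its spectral radius $\rho$ crosses one with the de Almeida--Thouless (AT) line \cite{AT}, at which replica symmetry breaks. This analysis concerns the fixed point that SE predicts. The estimator itself exists on both sides of the line, although it is not expected to follow SE on the unstable side. Is it still a fixed point of VAMP? If so, is it an unstable one?

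We answer these questions for maximum a posteriori (MAP) estimation with the models and matrices of Section \ref{s:setup}. Apart from a degenerate case, the MAP estimator is a fixed point with $\rho<1$, once the model is pinned at the estimator. The pinning can be arbitrarily weak at all but a bounded number of coordinates. The data may be arbitrary, and may even be chosen after the matrix has been seen. The proof uses only optimality within a ball of bounded radius, and for smooth models we show that this property essentially characterizes the fixed points. We also put the stability calculation of \cite{TK} on a rigorous footing that does not depend on SE.

Sections \ref{s:setup} and \ref{s:vamp} describe the problem and the algorithm. Section \ref{s:analysis} states four results, Section \ref{s:example} applies them to best subset selection, and Section \ref{s:summary} concludes. The proofs are in the appendices.

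\subsection{Additional related works}
The closest work is that of Fletcher \emph{et al.} \cite{FSRS}. They showed that MAP fixed points are stationary points of the objective, and they related the precisions to the Hessian under a freeness hypothesis. For strictly convex models, they found that the precisions can be iterated without moving the estimate, and that they converge. Our Theorem \ref{t:exact} builds on this observation. Convex estimators are analyzed through VAMP fixed points in \cite{GAK,LS}. For nonconvex models, \cite{SX} relates the stability of message passing to the AT condition, \cite{VDRGK} identifies the minimizer for Gaussian designs on the stable side, and \cite{LAP} proves SE for a corrected VAMP with discontinuous denoisers. These results start from the algorithm or from SE. Ours start from an arbitrary minimizer.

For the Sherrington--Kirkpatrick model, the expectation that physical states solve the mean-field equations and satisfy a stability inequality goes back to Plefka \cite{Pl}. Rigorous low-temperature results for Gaussian spin glasses include \cite{CPS}. For belief propagation, max-product fixed points are optimal over large neighborhoods \cite{WF}, and stable fixed points are local minima of the Bethe free energy \cite{He}. Theorems \ref{t:char} and \ref{t:exact}(c) are counterparts of these two facts. Selecting a state by a weak pinning field is a standard device \cite{Mo}. Treating the two factors of the Jacobian as free is a known heuristic \cite{OC}. Our main lemma combines the conditioning technique of \cite{Bo,RSF} with the net-and-concentration argument used for uniform asymptotic freeness in \cite{JK}, which we apply to individual columns rather than to traces.

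\section{Setup}\label{s:setup}
Let $A\in\mathbb R^{M\times N}$, $\delta=M/N$ and $n=N+M$. We call the coordinates $\nu$ of $w=(x,z)\in\mathbb R^n$ \emph{sites}. They form two blocks, $x$ and $z$, of sizes $n_x=N$ and $n_z=M$. The MAP estimator, which is the case $\beta\to\infty$ of \cite{TK}, minimizes
\[
E(x)=\sum_\nu \ell_\nu(w_\nu),\qquad w=(x,Ax).
\]
On the $x$ block, the \emph{penalty} $\ell_\nu$ is minus the logarithm of the postulated prior. On the $z$ block, the \emph{loss} is $\ell_\nu=-\log p_{y|z}(y_\nu|\cdot)$. We assume nothing about how $y$ was generated.

Fix $L\ge1$. A model $(\ell_\nu)$ is \emph{admissible} if the following hold.
\begin{itemize}
\item[(M1)] Each $\ell_\nu$ is lower semicontinuous. It is the sum of a polynomial of degree at most two and a function $\psi_\nu$ with $|\psi_\nu(t)-\psi_\nu(t')|\le L(1+|t-t'|)$.
\item[(M2)] Outside a closed set of \emph{breakpoints}, $\ell_\nu$ is $C^3$ with $|\ell_\nu''|,|\ell_\nu'''|\le L$. The losses have no breakpoints.
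\end{itemize}
The model is \emph{smooth} if the penalties have no breakpoints either. Squared, logistic and Cauchy losses are allowed, as are the $\ell_1$, $\ell_0$, SCAD and MCP penalties.

Except in Theorem \ref{t:exact}, we assume that $A=USV^\top$, where $U$ and $V$ are independent Haar orthogonal matrices and $S$ is deterministic. As $N\to\infty$, the ratio $\delta$ has a limit in $(0,\infty)$. The empirical law of the eigenvalues $\lambda_1,\dots,\lambda_N$ of $A^\top A$ converges to a compactly supported law that is not concentrated at zero. The smallest and largest eigenvalues converge to the endpoints of its support. We take $L\ge\|A\|^2$. Constants may depend on $L$ and on the ensemble, but not on $N$.

\section{Vector approximate message passing}\label{s:vamp}
A pair $Q=(Q_x,Q_z)$ also denotes the $n\times n$ diagonal matrix with these values on the two blocks. Operations and inequalities on pairs are componentwise, and a dot denotes their scalar product. We write $\av Y$ for the pair of normalized traces of the diagonal blocks of $Y$. Let $\G=\{(u,Au):u\in\mathbb R^N\}$ and
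\[
K(Q)=Q_xI+Q_zA^\top A,\qquad P(Q)=\begin{bmatrix}I\\A\end{bmatrix}K(Q)^{-1}\begin{bmatrix}I&A^\top\end{bmatrix}.
\]
The matrix $P(Q)$ is symmetric, with range $\G$ and kernel $\G^\perp$, and $P(Q)Qw=w$ for $w\in\G$. The denoiser $g(h,Q)$ minimizes $\ell_\nu(t)+Qt^2/2-h_\nu t$ at each site. One iteration of Algorithm 1 of \cite{TK} maps $(h_1,Q_1)$ to $(h_1^+,Q_1^+)$ by
\begin{align*}
w_1&=g(h_1,Q_1),&\chi_1&=\av{\partial g/\partial h_1},&h_2&=\chi_1^{-1}w_1-h_1,&Q_2&=\chi_1^{-1}-Q_1,\\
w_2&=P(Q_2)h_2,&\chi_2&=\av{P(Q_2)},&h_1^+&=\chi_2^{-1}w_2-h_2,&Q_1^+&=\chi_2^{-1}-Q_2.
\end{align*}

At a fixed point, $\chi_1=\chi_2=:\chi$ and $w_1=w_2=:w=(\hat x,A\hat x)$. We call $\hat x$ its \emph{estimate}. The vector $v=h_1-Q_1w=Q_2w-h_2$ lies in $\G^\perp$. Put
\begin{equation}\label{e:Delta}
\Delta_\nu(t)=\ell_\nu(w_\nu+t)-\ell_\nu(w_\nu)-v_\nu t .
\end{equation}
The fixed point is \emph{nondegenerate} if $K(Q_2)\succ0$, $\chi>0$, and there is $c>0$ such that each site is of one of two types:
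\begin{equation}\label{e:site}
\begin{aligned}
&\text{active:}&&w_\nu\text{ is not a breakpoint, and }\Delta_\nu(t)+Q_1t^2/2\ge ct^2/2\text{ for all }t;\\
&\text{frozen:}&&\Delta_\nu(t)+Q_1t^2/2\ge ct^2/2+c|t|\text{ for all }t.
\end{aligned}
\end{equation}
It is \emph{$B$-bounded} if in addition $c\ge1/B$, $K(Q_2)\succeq I/B$ and $|Q_1|,|Q_2|\le B$.

Let $D$ be the diagonal matrix with entries $\ell_\nu''(w_\nu)$ at active sites and $+\infty$ at frozen sites. Then $\partial g/\partial h_1=p:=(D+Q_1)^{-1}$. The precisions satisfy
\begin{equation}\label{e:prec}
Q_2=F_D(Q_1),\quad Q_1=G(Q_2),\qquad\text{where}\quad F_D(Q)=\av{(D+Q)^{-1}}^{-1}-Q,\quad G(Q)=\av{P(Q)}^{-1}-Q.
\end{equation}
Conversely, suppose that $w\in\G$, $v\in\G^\perp$ and $K(Q_2)\succ0$, and that (\ref{e:site}) and (\ref{e:prec}) hold. Then $(v+Q_1w,Q_1)$ is a nondegenerate fixed point.

Set $a=\chi^{-1}p-I$, $X=\chi^{-1}P(Q_2)-I$ and $J=Xa$. With $\zeta_r=N^{-1}\sum_k\lambda_k^r/(Q_{2x}+\lambda_kQ_{2z})^2$, define
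\[
\Gamma_F={\rm diag}\big(\av{p^2}/\chi^2-1\big),\qquad
\Gamma_G=\begin{bmatrix}\zeta_0/\chi_x^2-1&\zeta_1/\chi_x^2\\ \zeta_1/(\delta\chi_z^2)&\zeta_2/(\delta\chi_z^2)-1\end{bmatrix},\qquad \Gamma=\Gamma_G\Gamma_F .
\]
This is the matrix of \cite[Appendix D]{TK}, with empirical averages in place of SE averages and with a factor $1/\delta$ restored in the last entry. We denote its spectral radius by $\rho$. The AT stability condition is $\rho\le1$.

\section{Analysis}\label{s:analysis}

\subsection{Exact linearization}
Our first result involves no randomness and no limit.

\begin{theorem}\label{t:exact}
Consider a nondegenerate fixed point for an admissible model and any matrix $A\ne0$.
\begin{itemize}
\item[(a)] In suitable linear coordinates, the Jacobian of one iteration is block triangular, with diagonal blocks $J$ and $\Gamma$. In particular $\rho$ is an eigenvalue, so the fixed point is linearly unstable if $\rho>1$.
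\item[(b)] There is a nondegenerate fixed point with the same estimate, with precisions at least as large, and with $\rho\le1$.
\item[(c)] For a smooth model, the number of negative eigenvalues of $\nabla^2E(\hat x)$ is at most the number of eigenvalues of $J$ in $(1,\infty)$.
\end{itemize}
\end{theorem}

The mode in (a) changes the precisions and leaves the estimate unchanged. For $\rho>1$ it grows faster than the perturbations of \cite{TK}, whose amplitude is multiplied by $\sqrt\rho$. Part (b) shows that AT instability never rules out an estimate. It shows only that the wrong solution of (\ref{e:prec}) has been attached to it.

\subsection{The MAP estimator is a stable fixed point}
Given $\hat x$, let $w=(\hat x,A\hat x)$. Call a site \emph{singular} if $w_\nu$ is within $N^{-1/4}$ of a breakpoint, and \emph{ordinary} otherwise. To \emph{pin} the model at $\hat x$ with strength $\eta$, we replace $\ell_\nu(t)$ by
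\begin{equation}\label{e:pin}
\ell_\nu(t)+\frac{\eta_\nu}{2}(t-w_\nu)^2+\eta\,|t-w_\nu|\,1\{\nu\text{ singular}\}.
\end{equation}
Here $\eta_\nu=\eta$, except on an \emph{exceptional set} $\Ex$, where $\eta_\nu$ is a larger constant. The pinned model is admissible with a larger $L$.

\begin{theorem}\label{t:main}
For every $\eta\in(0,1]$ there is a constant $C$ such that the following holds for large $N$, with probability at least $1-e^{-N}$. Take any admissible model and any $\hat x$ that minimizes $E$ on the ball of radius $C$ about $\hat x$. Suppose that at least one entry of $\hat x$ is ordinary. Then there is a set $\Ex$ of at most $C$ sites such that VAMP, applied to (\ref{e:pin}) with $\eta_\nu=C$ on $\Ex$, has a nondegenerate fixed point with estimate $\hat x$ and $\rho<1$. If at least $\alpha N$ entries are ordinary, this fixed point is $B$-bounded with $B=B(\eta,\alpha)$.
\end{theorem}

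This is our main result, and it applies in particular to every global minimizer. Some condition on the entries is needed, because $\chi_x=0$ and the algorithm is undefined when all of them are frozen. The denoisers perform global minimization, so (\ref{e:site}) also restricts the values that the entries of $\hat x$ can take. There is no conflict with \cite{TK}, since nothing forces the message $h_1=v+Q_1w$ to be Gaussian.

The proof treats $Q_1$ as the cost of displacing one site while all the other sites relax. We construct the relaxation explicitly from finitely many steps of the recursion (\ref{e:prec}). If that recursion broke down, the construction would give a short move that lowers $E$.

\subsection{Microscopic stability without the Gaussian assumption}
The matrix $J$ describes perturbations of the messages. Its factors $X$ and $a$ are dependent, because the fixed point depends on $A$. Nevertheless, the calculation of \cite{TK} is valid at all bounded fixed points at once.

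\begin{theorem}\label{t:micro}
Fix $B$, $t\ge1$ and $\varepsilon>0$. For large $N$, with probability at least $1-e^{-N}$, every $B$-bounded fixed point of every admissible model has the following properties.
\begin{itemize}
\item[(a)] Let $\xi$ have independent centered entries, with variance $\epsilon_j\le1$ on block $j$. Then $n_j^{-1}\mathbb E_\xi\|(J^t\xi)_j\|^2$ is within $\varepsilon$ of $(\Gamma^t\epsilon)_j$ for $j=x,z$.
\item[(b)] At most $\varepsilon N$ eigenvalues $\mu$ of $J$ satisfy $|\mu|^2>\rho+\varepsilon$.
\end{itemize}
\end{theorem}

\subsection{Which points are fixed points}
Strong pinning would turn any stationary point into a fixed point. Our last result identifies the points for which weak pinning suffices.

\begin{theorem}\label{t:char}
Almost surely, for every sequence of smooth admissible models and stationary points $\hat x=\hat x_N$ of $E$, the following are equivalent.
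\begin{itemize}
\item[(i)] For all $R,\varepsilon>0$ there are subspaces $\mathcal V_N\subset\mathbb R^N$ of codimension $o(N)$ such that $E(\hat x+u)\ge E(\hat x)-\varepsilon\|u\|^2$ whenever $u\in\mathcal V_N$ and $\|u\|\le R$.
\item[(ii)] For every $\eta\in(0,1]$ there is $B$ such that, for large $N$, $\hat x$ is the estimate of a $B$-bounded fixed point of a model (\ref{e:pin}) with $|\Ex|=o(N)$ and $\eta_\nu\le B$.
\end{itemize}
When they hold, the fixed point in (ii) can be chosen with $\rho<1$.
\end{theorem}

\section{An example: best subset selection}\label{s:example}
Take the row-orthogonal ensemble used in \cite{TK}, with $AA^\top=I$ and $\lim\delta<1$. Let $E(x)=\|y-Ax\|^2/2+\gamma\|x\|_0$ with $\gamma>0$. The denoiser is a hard threshold. Its jump makes the SE average of $(\partial g/\partial h)^2$ formally infinite, so the replica calculation predicts instability.

Let $\hat x$ be a minimizer for an arbitrary $y$, and suppose that $\alpha=\|\hat x\|_0/N$ stays bounded away from $0$ and $\delta$. Deleting one entry shows that every nonzero entry has $\hat x_i^2\ge2\gamma$, so the singular sites are exactly the zeros. For the fixed point of Theorem \ref{t:main}, equations (\ref{e:prec}) give, up to $O(1/N)$,
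\[
Q_{2z}=1+\eta,\qquad \frac1{Q_{1x}+Q_{2x}}=\frac{\alpha}{Q_{1x}+\eta}=\frac{\delta}{Q_{2x}+Q_{2z}}+\frac{1-\delta}{Q_{2x}} .
\]
Eliminating $Q_{2x}$ gives $(1-\alpha)Q_{1x}^2+(\eta-(\delta-\alpha)Q_{2z})Q_{1x}-\delta\eta Q_{2z}=0$. We need the nonnegative root, because $Q_{1x}\ge\min_k\lambda_kQ_{2z}=0$. Letting $N\to\infty$ and then $\eta\to0$, we obtain
\[
Q_{1x}\simeq\frac{\delta-\alpha}{1-\alpha},\qquad \rho\simeq\frac{\alpha(1-\delta)}{\delta(1-\alpha)}<1 .
\]
Thus $\rho$ stays strictly below one as the pinning vanishes. Taking $t=-\hat x_i$ in (\ref{e:site}) gives a further consequence. For every $\varepsilon>0$, all but a bounded number of the nonzero entries satisfy $\hat x_i^2\ge2\gamma(1-\alpha)/(\delta-\alpha)-\varepsilon$.

\section{Summary and conclusion}\label{s:summary}
For the models considered here, replica symmetry breaking does not prevent the MAP estimator from being a fixed point of VAMP that satisfies the AT condition, up to the pinning (\ref{e:pin}). For smooth models, the bounded fixed points are characterized by optimality against moves of bounded length, up to $o(N)$ directions.

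Stability is meant in the sense of \cite{TK}. We do not exclude $o(N)$ unstable eigenvalues of $J$, and $\rho$ may approach one as $\eta\to0$. We also do not claim that VAMP reaches these fixed points from an uninformed start. Finite $\beta$ and hard constraints, which both occur in the random classification experiment of \cite{TK}, are not covered.

\appendices

\section{The precision equations and proof of Theorem \ref{t:exact}}
We consider $F_D$ where $D+Q>0$, and $G$ where $K(Q)\succ0$. Both domains are convex and upward closed. The Jacobian of $F_D$ is $\Gamma_F={\rm diag}\av{a^2}$. Since $\partial P=-P(\partial Q)P$, the Jacobian of $G$ is $\Gamma_G$, with
\begin{equation}\label{e:GammaG}
(\Gamma_G)_{jj'}=\|X_{jj'}\|_{\rm F}^2/n_j .
\end{equation}
Hence both maps are nondecreasing, and $F_D$ is also nondecreasing in $D$. Each component of $F_D(Q)+Q$ and of $G(Q)+Q$ is a weighted harmonic mean of affine functions, up to a constant factor. Hence both maps are concave. With $\bar\lambda=N^{-1}\sum_k\lambda_k$, comparison of means gives
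\begin{equation}\label{e:means}
\min_{\nu\in j}D_\nu\le F_D(Q)_j\le\av D_j,\qquad \min_k\lambda_kQ_z\le G(Q)_x\le\bar\lambda Q_z .
\end{equation}
Since $G$ is homogeneous of degree one, Euler's relation gives
\begin{equation}\label{e:euler}
\Gamma_G\,Q=G(Q).
\end{equation}

\begin{lemma}\label{l:mono}
Let $D$ be finite on the $z$ block and at one or more $x$ sites, and let $\Psi=F_D\circ G$. Suppose that $\Psi(Q^\flat)\ge Q^\flat+\theta$ for some $Q^\flat$ and some $\theta\ge0$. Then $\Psi$ has a fixed point $Q^*$ with $\rho\le1$ and
\[
Q^\flat\le Q^*\le\bar Q:=\big(F_D(\bar\lambda\av D_z)_x,\ \av D_z\big).
\]
If $\theta>0$, then $\rho<1$.
\end{lemma}

\begin{proof}
By (\ref{e:means}), every $Q$ with $\Psi(Q)\ge Q$ satisfies $Q\le\bar Q$, and $\Psi(\bar Q)\le\bar Q$. The iterates of $\bar Q$ therefore decrease to a fixed point $Q^*$ that dominates every such $Q$. The nonnegative matrix $\Psi'(Q^*)=\Gamma_F\Gamma_G$ has spectral radius $\rho$. Suppose that $\rho>1$, and let $r\ge0$ be a Perron vector. Then $\Psi(Q^*+\epsilon r)\ge Q^*+\epsilon r$ for small $\epsilon>0$, by Taylor's formula where $r_j>0$ and by monotonicity where $r_j=0$. This contradicts the maximality of $Q^*$.

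If $\theta>0$, then $r=Q^*-Q^\flat\ge\Psi(Q^\flat)-Q^\flat\ge\theta$. Concavity gives $\Psi'(Q^*)r\le Q^*-\Psi(Q^\flat)\le r-\theta$, so $\rho<1$.
\end{proof}

\emph{Proof of Theorem \ref{t:exact}(a).} Keep $w$ at its fixed-point value, and use the coordinates $r_1=h_1-Q_1w$ and $Q_1$. The denoiser returns $w_\nu+t$, where $t$ minimizes $\Delta_\nu(t)+Q_1t^2/2-(r_1-v)_\nu t$. Near the fixed point, (\ref{e:site}) shows that $t=0$ at frozen sites. At active sites it confines $t$ to a small interval on which the objective is $C^3$ and strictly convex. Thus the iteration is $C^1$.

With $r_2=h_2-Q_2w$, the updates read
\[
r_2=\chi_1^{-1}(w_1-w)-r_1,\qquad w_2-w=P(Q_2)(r_2+v),\qquad r_1^+=\chi_2^{-1}(w_2-w)-r_2 .
\]
If $r_1=v$ and $Q_1$ is near its fixed-point value, then $w_1=w$, $r_2=-v$, $r_1^+=v$ and $Q_1^+=G(F_D(Q_1))$. Hence $\partial r_1^+/\partial Q_1=0$ and $\partial Q_1^+/\partial Q_1=\Gamma$. At the fixed point, $w_1-w$, $w_2-w$ and $r_2+v$ vanish. Variations of $\chi_1$, $\chi_2$ and $Q_2$ therefore do not contribute to $\partial r_1^+/\partial r_1$, which equals $Xa=J$. Finally, $\rho$ is an eigenvalue of $\Gamma$ by the Perron--Frobenius theorem.

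\emph{Proof of (b).} All $z$ sites are active, and $\chi_x>0$ requires an active $x$ site. Apply Lemma \ref{l:mono} with $Q^\flat=Q_2$ and $\theta=0$. Increasing the precisions preserves (\ref{e:site}) and $K\succ0$.

\emph{Proof of (c).} For $\mu\in[1,\infty]$, define
\begin{equation}\label{e:Dmu}
p_\mu=\chi+(p-\chi)/\mu,\qquad D_\mu=p_\mu^{-1}-Q_1 .
\end{equation}
Let $H_\mu$ be the matrix of the form $u\mapsto m^\top D_\mu m$, where $m=(u,Au)$. Then $H_1=\nabla^2E(\hat x)$ and $H_\infty=K(Q_2)\succ0$. Suppose that $H_\mu u=0$, that is, $D_\mu m\in\G^\perp$. For $r=p_\mu^{-1}m$ we have $ar/\mu=Q_2m-D_\mu m$. Hence $Jr/\mu=\chi^{-1}m-Q_2m+D_\mu m=r$. So $\dim\ker H_\mu$ is at most the multiplicity of $\mu$ as an eigenvalue of $J$. The ordered eigenvalues of $H_\mu$ are continuous in $\mu$, and each negative one must vanish at a larger $\mu$. Consequently
\begin{equation}\label{e:index}
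\#\{\text{negative eigenvalues of }H_\mu\}\le\#\{\text{eigenvalues of }J\text{ in }(\mu,\infty)\}.
\end{equation}
The case $\mu=1$ is (c). \qed

\section{A uniform lemma and proof of Theorem \ref{t:micro}}
Let $O={\rm diag}(V,U)$, and write $\one_\nu$ for a standard basis vector. A matrix is \emph{spectral} if it equals $ObO^\top$, where each of the four blocks of $b$ is diagonal. The matrix $P(Q)$ is spectral. A matrix $Y$ is \emph{centered} if $\av Y=0$. Define the $2\times2$ matrix $\cN(Y)_{jj'}=\|Y_{jj'}\|_{\rm F}^2/n_{j'}$.

A \emph{chain} is a sequence $e_s=X_sa_se_{s-1}$, $1\le s\le t$, in which each $a_s$ is centered and diagonal and each $X_s$ is centered and spectral. It starts in one of two ways.
\begin{itemize}
\item From a site $\nu$: $e_0=X_0\one_\nu$, with $X_0$ centered and spectral. Let $\sigma_0$ be the column of $\cN(X_0)$ for the block of $\nu$.
\item From a mode $k\le N$: $e_0=(V\one_k,AV\one_k)$. Let $\sigma_0=(1,\lambda_k)$.
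\end{itemize}
The predicted squared block norms are $\sigma_s=\cN(X_s)\cN(a_s)\sigma_{s-1}$. We write $e_I$ for the restriction of $e$ to a set $I$ of sites, extended by zero.

\begin{lemma}\label{l:unif}
Fix $T,B,\varepsilon$. There are $\kappa>0$ and $C$ such that the following holds for large $N$, with probability at least $1-e^{-2N}$. Take any $t\le T$, any $a_s,X_s$ as above and any diagonal matrices $c_{ss'}$, all of norm at most $B$. Then all but $C$ starting sites and modes satisfy, for all $s,s'\le t$,
\begin{equation}\label{e:unif}
\big|e_s^\top c_{ss'}e_{s'}-1\{s=s'\}\,\av{c_{ss}}\cdot\sigma_s\big|\le\varepsilon,\qquad \max_{|I|\le\kappa N}\|(e_s)_I\|\le\varepsilon .
\end{equation}
The matrices may depend arbitrarily on $A$.
\end{lemma}

\begin{proof}
For a starting index $k$ of either kind, let $\omega_k$ be the largest of the left sides of (\ref{e:unif}). It is bounded by a constant.

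\emph{Step 1: deterministic matrices.} Fix $a_s$, $c_{ss'}$ and $b_s=O^\top X_sO$. The chain applies $O$ or $O^\top$ to at most $2t+2$ vectors in turn. Condition on the products computed so far. Each block of $O$ then maps a known subspace of bounded dimension onto another one, and is a Haar isometry between their orthogonal complements.

Suppose that the next input has squared block norms $\sigma+o_P(1)$, and that each of its blocks has projection $o_P(1)$ on the known subspace. Then block $j$ of the output is $\sqrt{\sigma_j}\,\xi_j+o_P(1)$ in Euclidean norm. Here the $\xi_j\sim N(0,I/n_j)$ are independent of each other and of the past. The known subspace on the output side grows by at most the component of $\xi_j$ orthogonal to it.

The following input is this output multiplied by a deterministic, bounded, centered matrix $Y$. Its projection on the old subspace is $o_P(1)$ by independence. The inner product of its block $j$ with $\xi_j$ is $\sqrt{\sigma_j}\av Y_j+o_P(1)=o_P(1)$. Its squared block norms are $\cN(Y)\sigma+o_P(1)$. The hypothesis therefore propagates, and it holds trivially for the first input.

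Thus $e_s=g_s+o_P(1)$, where the $g_s$ are independent and have independent $N(0,\sigma_{s,j}/n_j)$ entries on block $j$. All these estimates are uniform in the matrices and in the starting index. The first quantity in (\ref{e:unif}) is then $o_P(1)$. For the second, $\|(g_s)_I\|^2\le|I|^{1/2}(\sum_\nu g_{s,\nu}^4)^{1/2}$, which gives $\mathbb E\max_I\|(g_s)_I\|^2=O(\sqrt\kappa)$. So $\mathbb E\omega_k\le\varepsilon/16$ for small $\kappa$ and large $N$. Conditionally on $\det U$ and $\det V$, the mean is at most $\varepsilon/4$.

\emph{Step 2: many indices at once.} We have $e_s=Y_s(O)\one_k$, where $Y_s$ is bounded in operator norm and is $O(1)$-Lipschitz in Frobenius norm. By the Cauchy--Schwarz inequality, a sum of $\omega_k$ over $m$ distinct indices of one kind is an $O(\sqrt m)$-Lipschitz function of $O$. Given the determinants, an $l$-Lipschitz function of $(U,V)$ exceeds its mean by $r$ with probability at most $\exp(-(\min(M,N)-2)r^2/24l^2)$ \cite[Theorem 5.17]{Me}. Hence $m$ given indices all have $\omega_k>\varepsilon/2$ with probability at most $e^{-cmN}$, where $c>0$ does not depend on $m$.

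\emph{Step 3: all matrices.} Each of $a_s$, $b_s$ and $c_{ss'}$ ranges over an operator-norm ball in a linear space of dimension at most $2n$. Moreover, $\omega_k$ is $O(1)$-Lipschitz in these matrices. A net of size $e^{O(N)}$ therefore approximates every $\omega_k$ within $\varepsilon/2$. A union bound over the net and over the at most $n^m$ index sets proves the lemma, once $m$ is a large constant.
\end{proof}

\emph{Proof of Theorem \ref{t:micro}.} At a $B$-bounded fixed point, $a$ and $X$ are bounded and centered. We have $J^t\one_\nu=a_\nu e_{t-1}$ for the chain started from $\nu$ with $X_s=X$ and $a_s=a$. By (\ref{e:GammaG}), $\cN(X)_{jj'}=(n_j/n_{j'})(\Gamma_G)_{jj'}$, and $\cN(a)=\Gamma_F$. Apply Lemma \ref{l:unif}, taking $c_{ss}$ to be the projection on block $j$. For all but boundedly many $\nu$ in block $j'$, the quantity $\|(J^t\one_\nu)_j\|^2$ is arbitrarily close to
\[
a_\nu^2\,(n_j/n_{j'})\,[\Gamma_G(\Gamma_F\Gamma_G)^{t-1}]_{jj'} .
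\]
Multiplying by $\epsilon_{j'}/n_j$ and summing over $\nu$ gives (a).

For (b), Schur triangularization of the bounded $2\times2$ matrix $\Gamma$ gives $\|\Gamma^s\|\le\rho^s+s\|\Gamma\|\rho^{s-1}$. Schur's inequality and part (a) then yield
\[
\sum_\mu|\mu|^{2s}\le\|J^s\|_{\rm F}^2\le C'N(s+1)(\rho+\varepsilon/2)^s ,
\]
where $C'$ does not depend on $s$, and $N$ is large in terms of $s$. Divide by $(\rho+\varepsilon)^s$ and choose $s$ large. \qed

\section{Proof of Theorem \ref{t:main}}
Set
\[
\theta=\eta/8,\quad R=4L/\theta,\quad L_1=L+L^2/\theta,\quad \Lambda=(1+L)L_1+1,\quad T=\lceil2(\Lambda+L)/\theta\rceil+1 .
\]
We work on the event of Lemma \ref{l:unif}, with parameters that depend only on these constants and on the ensemble.

\subsection{The trial precisions}
Define $v_\nu=\ell_\nu'(w_\nu)$ on the $z$ block and $v_x=-A^\top v_z$, so that $v\in\G^\perp$. With $\Delta_\nu$ as in (\ref{e:Delta}),
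\begin{equation}\label{e:sum}
E(\hat x+u)-E(\hat x)=\sum_\nu\Delta_\nu(m_\nu),\qquad m=(u,Au).
\end{equation}
At an ordinary site, $\Delta_\nu'(0)=0$, by definition on the $z$ block and by optimality on the $x$ block. Writing $D_\nu=\ell_\nu''(w_\nu)$ there, we have for large $N$
\begin{equation}\label{e:taylor}
\Delta_\nu(t)\le(D_\nu+\theta)t^2/2\qquad(|t|\le N^{-1/4}).
\end{equation}
At a site without breakpoints, $|\Delta_\nu'(t)|\le L|t|$ and $|\Delta_\nu''|\le L$. Hence
\begin{equation}\label{e:smooth}
|\Delta_\nu(t)|\le Lt^2/2,\qquad \Delta_\nu(t+t')\le\Delta_\nu(t)+\theta t^2/2+L_1t'^2/2 .
\end{equation}

Let $\Ex$ be a set of $o(N)$ sites. Define the diagonal matrix $d$ by $d_\nu=\Lambda$ if $\nu$ is singular or in $\Ex$, and $d_\nu=D_\nu+5\theta$ otherwise. Consider the sequence $Q_2^0,Q_1^0,Q_2^1,Q_1^1,\dots$ given by
\[
Q_2^0=\av d,\qquad Q_1^t=G(Q_2^t),\qquad Q_2^{t+1}=F_d(Q_1^t).
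\]
Call $Q_2^t$ \emph{safe} if $K(Q_2^t)\succeq\theta I$, and $Q_1^t$ \emph{safe} if $d+Q_1^t\ge\theta$. The sequence is continued as long as its terms are safe.

By (\ref{e:means}) and monotonicity, $Q_2^t$ is nonincreasing in $t$ and lies in $[-L,\Lambda]^2$. Moreover $Q_{2z}^t\le\av d_z\le L+2$ for large $N$. Since $Q_{1z}^t>-Q_{2z}^t$ and $Q_{1x}^t\ge-L^2$, we obtain
\begin{equation}\label{e:lower}
Q_1^t\ge-(L^2+L+2)\ge\theta-\Lambda .
\end{equation}
If $Q_2^t$ is safe, then $\theta I\preceq K(Q_2^t)\preceq\Lambda(1+L)I$. In that case $\|P(Q_2^t)\|$, $\av{P(Q_2^t)}^{-1}$ and $Q_1^t$ are bounded by constants.

\subsection{Displacing one site or one mode}
\begin{lemma}\label{l:test}
There is a constant $C_0$ with the following property. Let $t\le T$, and suppose that all terms preceding $Q_2^t$ are safe. Then $Q_2^t$ is safe, and all but $C_0$ sites satisfy
\begin{equation}\label{e:test}
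\Delta_\nu(\tau)+(Q_1^t+2\theta)\tau^2/2\ge0\qquad(|\tau|\le R).
\end{equation}
\end{lemma}

\begin{proof}
\emph{The trial vector.} Put
\[
X^s=P(Q_2^s)\av{P(Q_2^s)}^{-1}-I,\qquad c^0=I,\qquad c^s=(d+Q_1^{s-1})^{-1}\av{(d+Q_1^{s-1})^{-1}}^{-1}\quad(s\ge1).
\]
Start from a mode, $e^t=(V\one_k,AV\one_k)$, or from a site, $e^t=X^t\one_\nu$. We use the second choice only after the first has shown that $Q_2^t$ is safe. For $s=t,\dots,1$ set
\[
f^{s-1}=(c^s-I)e^s,\qquad e^{s-1}=X^{s-1}f^{s-1}.
\]
Read in decreasing order of $s$, this is a chain with bounded matrices. Define
\[
W=\sum_{s=0}^tc^se^s=e^t+\sum_{s<t}(f^s+e^s).
\]
Each $f^s+e^s$ lies in $\G$. So does the vector $q$, defined as $W$ for a mode and as $\one_\nu+W$ for a site.

\emph{Its quadratic cost.} Let $\sigma^s$ be the predicted squared block norms of $e^s$, and put $\varphi^{s-1}=(\av{(c^s)^2}-1)\sigma^s$. By (\ref{e:GammaG}), $\cN(X^s)$ is the transpose of the Jacobian of $G$ at $Q_2^s$. Thus (\ref{e:euler}) gives $Q_2^s\cdot\sigma^s=Q_1^s\cdot\varphi^s$ for $s<t$. The identity $\av{(d+Q_1^{s-1})(c^s)^2}=Q_1^{s-1}+Q_2^s$ gives
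\[
\av{d(c^s)^2}\cdot\sigma^s=Q_2^s\cdot\sigma^s-Q_1^{s-1}\cdot\varphi^{s-1}\qquad(s\ge1).
\]
Also $\av{d(c^0)^2}=Q_2^0$. The sum over $s$ therefore telescopes:
\[
\sum_{s=0}^t\av{d(c^s)^2}\cdot\sigma^s=Q_2^t\cdot\sigma^t=:\Theta .
\]
For a mode, $\Theta=Q_{2x}^t+\lambda_kQ_{2z}^t$. For a site, (\ref{e:euler}) shows that $\Theta$ is the component of $Q_1^t$ on the block of $\nu$.

Let $\varepsilon$ be a small constant. Apply Lemma \ref{l:unif} to the test matrices $c^sdc^{s'}$ and $c^sc^{s'}$. All but boundedly many starting indices then satisfy
\begin{equation}\label{e:W}
W^\top dW\le\Theta+\theta/2,\qquad \max_{|I|\le\kappa N}\|W_I\|\le\varepsilon .
\end{equation}
For such modes we also have $\|W\|^2\ge5/6$, because $\av{(c^t)^2}\ge1$ and $\sigma^t_x=1$. In all cases $\|W\|$ is at most a constant $C_1$.

\emph{Comparison with $E$.} Let $Z$ consist of the singular sites, the sites $\iota$ with $R|W_\iota|>N^{-1/4}$, and the starting site if there is one. It contains at most $1+R^2C_1^2\sqrt N\le\kappa N$ ordinary sites. Put $q'=q-W_Z$. This vector equals $1$ at the starting site, $0$ on the rest of $Z$, and $W$ elsewhere. For $|\tau|\le R$ take $u=\tau q'_x$, so that $\|u\|\le R(1+C_1)\le C$. Then
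\[
(u,Au)=\tau(q'+\xi),\qquad \xi=\big(0,\ (W_Z)_z-A(W_Z)_x\big),\qquad\|\xi\|^2\le(1+L)\|W_Z\|^2 .
\]
In (\ref{e:sum}), apply (\ref{e:smooth}) on the $z$ block and then (\ref{e:taylor}) outside $Z$. Optimality of $\hat x$ gives
\begin{equation}\label{e:cmp}
0\le\Big[\Delta_\nu(\tau)+\frac{\theta\tau^2}2\Big]+\frac{\tau^2}2\Big(\sum_{\iota\notin Z}(D_\iota+2\theta)W_\iota^2+(1+L)L_1\|W_Z\|^2\Big),
\end{equation}
where the square bracket is absent for a mode.

We have $D_\iota+2\theta\le d_\iota-3\theta$ outside $Z$, and $(1+L)L_1\le d_\iota-3\theta$ at singular sites. The ordinary sites of $Z$ carry squared norm at most $\varepsilon^2$. For small $\varepsilon$, the round bracket in (\ref{e:cmp}) is therefore at most
\[
W^\top dW-3\theta\|W\|^2+\theta/2\le\Theta+\theta-3\theta\|W\|^2 .
\]
For a mode this gives $Q_{2x}^t+\lambda_kQ_{2z}^t\ge3\theta/2$, with boundedly many exceptions. Every neighborhood of an endpoint of the limiting support contains a positive fraction of the eigenvalues. The expression is affine in $\lambda_k$ with bounded slope, and there are no outliers. Hence $Q_2^t$ is safe for large $N$. For a site, the same bound gives (\ref{e:test}).
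\end{proof}

\subsection{Construction of the fixed point}
Start with $\Ex=\emptyset$. Suppose that some term up to $Q_1^T$ is unsafe. By Lemma \ref{l:test}, the first such term is some $Q_1^t$. Add to $\Ex$ the at most $C_0$ sites that violate (\ref{e:test}). This raises $d$ and lowers no term of the sequence, so the earlier terms stay safe.

The term $Q_1^t$ is now safe as well. Indeed, (\ref{e:lower}) covers the sites with $d_\nu=\Lambda$. At the other sites, letting $\tau\to0$ in (\ref{e:test}) gives $d_\nu+Q_1^t\ge3\theta$. After at most $T+1$ such rounds, all terms up to $Q_1^T$ are safe.

Since $Q_2^t$ is nonincreasing in $[-L,\Lambda]^2$, some $t<T$ satisfies $Q_2^{t+1}\ge Q_2^t-\theta$. Fix this $t$. Without changing $d$, add to $\Ex$ the sites that violate (\ref{e:test}) for this $t$. Now $|\Ex|\le(T+2)C_0$.

Let $D^\eta_\nu=D_\nu+\eta_\nu$ at ordinary sites and $D^\eta_\nu=\infty$ at singular sites. For large $C$ we have $D^\eta\ge d+2\theta$. Hence
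\[
F_{D^\eta}(G(Q_2^t))\ge F_{d+2\theta}(Q_1^t)=F_d(Q_1^t+2\theta)+2\theta\ge Q_2^{t+1}+2\theta\ge Q_2^t+\theta .
\]
Lemma \ref{l:mono} gives a solution $(Q_1^*,Q_2^*)\ge(Q_1^t,Q_2^t)$ of (\ref{e:prec}) for $D^\eta$, with $\rho<1$ and $K(Q_2^*)\succeq\theta I$.

It remains to verify (\ref{e:site}). Suppose that $\phi(\tau)=\Delta_\nu(\tau)+Q\tau^2/2$ is nonnegative on $[-R,R]$ for some number $Q$. By (M1), $\phi(\tau)=a_2\tau^2+a_1\tau+\psi(\tau)$ with $|\psi(\tau)|\le2L|\tau|$ for $|\tau|\ge1$. The values at $\pm R$ give $a_2-|a_1|/R\ge-2L/R$. For $|\tau|\ge R$ it follows that $\phi(\tau)\ge-(4L/R)\tau^2=-\theta\tau^2$.

Applied to (\ref{e:test}), this gives $\Delta_\nu(\tau)+(Q_1^*+4\theta)\tau^2/2\ge0$ for all $\tau$ and all $\nu\notin\Ex$. Since $\eta=8\theta$, the pinned model satisfies (\ref{e:site}) there with $c=4\theta$. Its ordinary sites are active and its singular sites are frozen.

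Every site also satisfies $\Delta_\nu(\tau)\ge-L^2\tau^2/2$ on $[-R,R]$. On the $z$ block this follows from (\ref{e:smooth}). On the $x$ block it follows from (\ref{e:sum}) and (\ref{e:smooth}) with $u=\tau\one_\nu$. By the same extension and (\ref{e:lower}), inequality (\ref{e:site}) holds on $\Ex$ when $C$ is large. Thus $(v+Q_1^*w,Q_1^*)$ is the required fixed point.

If at least $\alpha N$ entries are ordinary, then $\bar Q=O(1/\alpha)$ in Lemma \ref{l:mono}. This bounds $Q_2^*$, and hence $Q_1^*=G(Q_2^*)$. \qed

\section{Proof of Theorem \ref{t:char}}
By the Borel--Cantelli lemma, almost surely the conclusion of Lemma \ref{l:unif} holds eventually for all rational values of its parameters. We work on this event. Throughout, $m=(u,Au)$.

\subsection{(i) implies (ii)}
First pin all sites with strength $\eta/2$, and use (i) with $\varepsilon=\eta/4$. Then $\hat x$ is a stationary point of the new model, and it minimizes the new objective on a ball of any prescribed radius in $\hat x+\mathcal V_N$. We repeat the proof of Theorem \ref{t:main} for this model with strength $\eta/2$. There are no singular sites.

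In Lemma \ref{l:test}, take $u=\tau\Pi q_x$, where $\Pi$ is the orthogonal projection on $\mathcal V_N$. The vectors $q$ are the columns of a matrix of bounded norm. So $\sum\|(I-\Pi)q_x\|^2=o(N)$, where the sum is over starting indices. All but $o(N)$ indices therefore have $\|(I-\Pi)q_x\|\le\varepsilon$, with $\varepsilon$ as in (\ref{e:W}). For those that also satisfy (\ref{e:W}), we have $m=\tau(q'+\xi)$ with $\|\xi\|=O(\varepsilon)$.

Inequality (\ref{e:smooth}) now holds on both blocks. Hence (\ref{e:cmp}) holds with its last term replaced by $O(\varepsilon^2)$, and Lemma \ref{l:test} holds with $o(N)$ in place of $C_0$. The construction of the fixed point is unchanged. The lower bound on $\Delta_\nu$ at exceptional sites now comes from (\ref{e:smooth}) on both blocks. This proves (ii), with $\rho<1$.

\subsection{(ii) implies (i)}
It suffices to prove that the estimates of any sequence of $B$-bounded fixed points of smooth models satisfy (i). Indeed, apply this to the pinned models, and add the $o(N)$ constraints $m_\nu=0$ for $\nu\in\Ex$. Removing the pinning then costs at most $\eta(1+L)\|u\|^2/2$, and $\eta$ is arbitrary.

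By Theorem \ref{t:exact}(b) we may assume that $\rho\le1$. The new fixed point is still bounded, because $Q_2\le L$ by (\ref{e:means}). Fix $R$ and a small $\theta>0$. Choose a constant $\mu>1$ such that $\bar D=D_\mu$, defined in (\ref{e:Dmu}), satisfies $|\bar D-D|\le\theta$. Let $\Pi_-$ be the projection on the negative eigenspace of $H_\mu$. By (\ref{e:index}) and Theorem \ref{t:micro}(b), its rank is $o(N)$.

\emph{Response vectors.} For a site $\nu$, define
\[
f_0=\one_\nu,\qquad e_s=X^\top f_s,\qquad f_{s+1}=ae_s/\mu,\qquad q^\nu=\sum_{s=0}^t(f_s+e_s)\in\G .
\]
Since $e_s+f_{s+1}=\chi^{-1}p_\mu e_s$, we have $\bar D(e_s+f_{s+1})=Q_2e_s-Q_1f_{s+1}$. Also,
\[
Q_2e_s-Q_1f_s=(Q_2P(Q_2)-I)\chi^{-1}f_s\in\G^\perp .
\]
Summing over $s$ gives, for every $m\in\G$,
\begin{equation}\label{e:resp}
m^\top\bar Dq^\nu=(\bar D_\nu+Q_1)m_\nu+m^\top(\bar D-Q_2)e_t .
\end{equation}

The predicted squared block norms of $e_s$ form a column of $\Gamma_G^\top(\mu^{-2}\Gamma^\top)^s$. They decay geometrically, uniformly in $N$. Given $\varepsilon_1>0$, choose $t$ large and apply Lemma \ref{l:unif}. All but $o(N)$ sites then satisfy
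\begin{equation}\label{e:good}
\|e_t\|\le\varepsilon_1,\qquad \|q^\nu-\one_\nu\|_\infty\le\varepsilon_1,\qquad \|q^\nu\|\le C_2,\qquad \|\Pi_-q^\nu_x\|\le\varepsilon_1 ,
\end{equation}
where $C_2$ does not depend on $\varepsilon_1$. The last bound holds because the matrix with columns $q^\nu$ has bounded norm and $\Pi_-$ has rank $o(N)$. Let $\mathcal V_N$ consist of the $u$ such that $\Pi_-u=0$ and $m_\nu=0$ at every site violating (\ref{e:good}). It has codimension $o(N)$.

\emph{Optimality.} Take $u\in\mathcal V_N$ with $\|u\|\le R$, and let $I=\{\nu:|m_\nu|>\theta/L\}$. Then $|I|\le(1+L)(LR/\theta)^2$, and every site of $I$ satisfies (\ref{e:good}). In (\ref{e:sum}), use Taylor's formula outside $I$ and (\ref{e:site}) on $I$. This gives
\[
2\big(E(\hat x+u)-E(\hat x)\big)\ge m^\top\bar Dm-\sum_{\nu\in I}(\bar D_\nu+Q_1)m_\nu^2-2\theta\|m\|^2 .
\]
Put $q=\sum_{\nu\in I}m_\nu q^\nu$. By (\ref{e:resp}) and (\ref{e:good}), both $m^\top\bar Dq$ and $q^\top\bar Dq$ equal
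\[
\sum_{\nu\in I}(\bar D_\nu+Q_1)m_\nu^2+O(\varepsilon_1)\|m\|^2 ,
\]
with an implied constant independent of $\varepsilon_1$. Hence
\[
2\big(E(\hat x+u)-E(\hat x)\big)\ge(m-q)^\top\bar D(m-q)-\big(2\theta+O(\varepsilon_1)\big)\|m\|^2 .
\]
Since $\Pi_-u=0$, the first term on the right is at least $-\|H_\mu\|\,\|\Pi_-q_x\|^2=-O(\varepsilon_1^2)\|m\|^2$. Finally, $\|m\|^2\le(1+L)\|u\|^2$. Choosing first $\theta$ and then $\varepsilon_1$ small proves (i). \qed

\end{document}
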